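# Limits of Testification in Dueling Bandits: Cheap Winners Are Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

A Condorcet winner (CW) among $m$ arms can be found, and its existence checked, with nearly linearly many duels. However, only a fraction $m2^{1-m}$ of all tournaments has one. We ask whether another notion of a best arm can be equally cheap and exist much more often, requiring only that it ignore the names of the arms. We show that every such notion is rare. If some learner identifies it with $m^{1+\kappa}$ duels, where $\kappa<1/14$, then it exists in at most a fraction $\exp(-m^{\Omega(1)})$ of all tournaments. If $m^{1+o(1)}$ comparisons certify it, the fraction is at most $\exp(-m^{1-o(1)})$. For certificates of size $o(m\ln m/\ln\ln m)$ the bound becomes $2^{-m+o(m)}$, so the CW assumption has the best possible exponential rate. This last statement already fails for certificates of size $O(m\ln m)$. We also obtain a zero–one law for cheaply testable assumptions and a superlinear lower bound for every neutral refinement of the top cycle.

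## 1 INTRODUCTION

In the dueling bandits problem, a learner repeatedly picks two of $m$ arms and sees a noisy outcome of their comparison. There are no numerical rewards, so one has to decide what a best arm is. The usual choice is the *Condorcet winner* (CW), an arm that is favored against every other arm.

A CW need not exist. Haddenhorst et al. [2021a] therefore proposed *testification*, in which the learner either returns the CW or reports that there is none. At a fixed noise level and confidence, their Noisy Tournament Sampling (NTS) does this with $O(m\ln m)$ duels.

The CW assumption is thus cheap to check, but it is also restrictive: a uniformly random tournament satisfies it with probability $m2^{1-m}$. Familiar alternatives, such as Copeland winners, always exist but cost order $m^2$ comparisons in the worst case. This leaves open whether the right definition has simply not been found. There might be a notion of a best arm that is as cheap as the CW and defined on far more instances.

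We address this question for all definitions at once. We impose only neutrality, meaning that renaming the arms renames the winner (Section 3). Our main results show that cheap winners are rare and that the CW is extremal among winners with short certificates (Section 4). The bound for arbitrary learners follows from a concentration theorem: outside a tiny set of instances, a learner that treats the arms symmetrically behaves almost independently of the instance (Section 5). We then apply this theorem to testing and to set-valued solutions (Section 6).

Complete proofs are given in the supplementary Sections A–C.

## 2 RELATED WORK

Instance-dependent bounds for CW identification are given by Maiti et al. [2024] and Saad et al. [2026]. Haddenhorst et al. [2021b] show that testing weak stochastic transitivity needs quadratically many duels. Targets that do not require a CW include Copeland winners [Zoghi et al., 2015], Borda winners [Jamieson et al., 2015] and other tournament solutions [Ramamohan et al., 2016].

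Maiti and Dey [2016] prove quadratic query bounds for seven particular tournament solutions, and Arora and Kumar [2026] study quantum versions of such problems. A Copeland winner with $\ell\ge1$ losses can be found with $O(\ell m)$ queries [Beretta et al., 2021]. Each of these works fixes the solution concept in advance.

Lower bounds that hold for all isomorphism-invariant problems of a given kind are classical for graph properties. Graph packing was used for this purpose by Bollobás and Eldridge [1978], Hajnal [1991] and Friedgut et al. [2002]. For monotone properties, O'Donnell et al. [2005] derive a randomized bound of order $m^{4/3}$ from influences, and Sun [2026] proves $\Omega(m^{3/2})$. These superlinear bounds rely on monotonicity under edge insertion. They cannot hold for all neutral properties of tournaments, as the CW shows, and they do not say how rare the cheap exceptions must be.

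Our analysis is closest to that of Benjamini et al. [2005]. By comparing two runs of an algorithm, they show that a balanced function of $N$ bits with a transitive symmetry group needs $\Omega(\sqrt N)$ queries. They also construct such a function needing only $O(\sqrt N)$ queries on average, with small error. For $N=\binom m2$ this is a linear budget, so our results cannot follow from transitivity on pairs alone.

We adapt the Fourier argument of Schramm and Steif [2010], the exchange argument of Sauer and Spencer [1978], and the extraction of spread families used for sunflowers [Alweiss et al., 2021].

## 3 WINNER NOTIONS IN DUELING BANDITS

Let $[m]$ be the set of arms and fix $h\in(0,1/2]$. A tournament $G$ on $[m]$ defines the instance in which arm $i$ beats arm $j$ with probability $1/2+h$ whenever $i\to j$ in $G$, independently across duels. These instances satisfy the low noise assumption of Haddenhorst et al. [2021a] for every parameter below $h$. Our bounds hold for every $h$, including the noiseless case $h=1/2$.

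**Definition 3.1.** A *winner notion* is a map $W$ from tournaments to $[m]\cup\{\bot\}$ such that $W(\sigma G)=\sigma W(G)$ for every permutation $\sigma$, where $\sigma\bot=\bot$. Its *coverage* is
$$\operatorname{cov}(W):=\mathbb P(W(G)\ne\bot)$$
for a uniformly random tournament $G$.

The set $\{W\neq\bot\}$ is the assumption under which the winner exists. A neutral notion defined on general preference matrices gives a winner notion by restriction to the instances above.

**Definition 3.2.** A winner notion $W$ is *$q$-identifiable* if some learner, on every $G$ with $W(G)\ne\bot$, uses at most $q$ duels in expectation and returns $W(G)$ with probability at least $2/3$.

**Definition 3.3.** A partial tournament is a *certificate for $v$* if $W(G)=v$ for every tournament $G$ extending it. We call $W$ *$q$-certifiable* if every $G$ with $W(G)\ne\bot$ contains a certificate with at most $q$ edges.

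Identification asks less than testification, since nothing is required when $W(G)=\bot$. Certificates are what NTS waits for: it stops once the edges it is confident about determine the answer. A deterministic testification algorithm with $q$ queries makes $W$ $q$-certifiable. So does a zero-error randomized algorithm with $q$ expected queries.

## 4 THE COVERAGE PROBLEM

Informally, our question is the following:

> How large can the coverage of a winner notion be if it costs about as little as the CW?

The first theorem places no restriction on the learner.

**Theorem 4.1.** *Let $0\le\kappa<1/14$ and $0<c<(1-14\kappa)/66$. For all sufficiently large $m$, every $m^{1+\kappa}$-identifiable winner notion satisfies*
$$\operatorname{cov}(W)\le\exp(-m^{c}).$$

In particular, no assumption of inverse-polynomial probability admits testification with $m\operatorname{polylog}m$ duels. Neutrality is essential here. The winner of a fixed knockout bracket always exists and is found with $m-1$ noiseless duels.

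For certifiable notions we obtain exponential rates.

**Theorem 4.2.** *Let $W$ be $km$-certifiable, where $k=k(m)\ge1$ and $m\to\infty$.*

*(a) If $k\le m^{1/18}$, then $\operatorname{cov}(W)\le\exp(-c_0m/k^8)$ for an absolute constant $c_0>0$.*

*(b) If $k=o(\ln m/\ln\ln m)$, then $\operatorname{cov}(W)\le2^{-m+o(m)}$.*

The CW is $(m-1)$-certifiable and has coverage $m2^{1-m}$, so it attains the bound in (b). The next result shows that the range of (b) is optimal up to the factor $\ln\ln m$.

**Proposition 4.3.** *For every fixed $s\ge2$ and all large $m$, there is an $O(m\ln m)$-certifiable winner notion with coverage at least $2^{-s}(1-2^{-s})^m$.*

## 5 LEARNING WITH NEARLY LINEAR BUDGETS

### 5.1 A NAÏVE APPROACH

Run a learner twice on the same random tournament, with independent random relabelings. With $km$ comparisons per run, one expects about $k^2$ pairs to be examined twice. If $k\ll1$, the runs are usually disjoint and hence nearly independent, so they cannot reliably agree on a winner. This is the argument of Benjamini et al. [2005].

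For $k\gg1$ it breaks down, because one shared answer may lead both runs to further shared pairs. We have to control this feedback even on very unlikely instances.

### 5.2 GRAPH-THEORETICAL CONCEPTS

We allow the learner to see orientations without noise. A *probing strategy* adaptively probes $q$ distinct pairs and returns a decision from a finite set. A *transcript* lists an initial sequence of probes with their orientations. A *complete* transcript has length $q$ and includes the decision.

For a transcript $\tau$, let $N(v)$ and $d_v$ be the neighborhood and degree of arm $v$ in the graph of probed pairs. Primes refer to a second transcript $\tau'$. Define
$$V(\tau,\tau'):=\{\text{arms in a pair probed by both}\},\qquad X(\tau,\tau'):=\frac1m\sum_v d_vd'_v .$$

**Definition 5.1.** Partition $[m]$ into blocks of size at least $m/3$, and let $\Gamma$ be the group of permutations preserving each block. A *block prior* $\mu$ is a $\Gamma$-invariant law on tournaments with independent edges.

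Let $\pi(\tau)$ be the probability that a strategy makes the choices in $\tau$ when given the answers in $\tau$. The strategy is *symmetric* if $\pi(\sigma\tau)=\pi(\tau)$ for all $\sigma\in\Gamma$.

The uniform law is a block prior with one block. Any strategy becomes symmetric if it first relabels the arms by a uniform element of $\Gamma$ and undoes the relabeling in its decision.

### 5.3 CONCENTRATION

**Theorem 5.2.** *Let $\kappa$ and $c$ be as in Theorem 4.1, and let $m$ be sufficiently large in terms of them. Consider a block prior $\mu$, a symmetric strategy with $q\le m^{1+\kappa}$ probes, and a set $\mathcal E$ of complete transcripts. Then $a(G):=\mathbb P(\mathcal E\mid G)$ satisfies*
$$\mu\big(a\ge\mathbb E_\mu a+1/10\big)\le\exp(-m^c).$$

The proof has three steps.

1. Exchanging arms shows that $V$ is very unlikely to become large while $X$ is small.
2. After the edges at a few random arms are redrawn, very few instances can steer runs toward the same arms. This controls $X$ under noise.
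3. While $V$ is small, the noise is likely to miss all shared arms. A stopping rule obtained from a fixed point keeps many runs in this regime simultaneously, which lets us remove the noise.

## 6 OTHER RELATED PROBLEMS

Theorem 5.2 also limits pure testing, where no winner has to be returned.

**Corollary 6.1.** *Let $\kappa,c$ be as in Theorem 4.1, let $m$ be large, and let $\mathcal C$ be a $\Gamma$-invariant class of tournaments. Suppose membership in $\mathcal C$ can be decided on every instance with error at most $1/3$ and at most $m^{1+\kappa}$ expected duels. Then every block prior satisfies*
$$\min\{\mu(\mathcal C),1-\mu(\mathcal C)\}\le\exp(-m^c).$$

After rejecting the CW assumption, one may switch to a set-valued solution. The standard tournament solutions choose from the *top cycle*, the smallest nonempty set of arms that beat all arms outside it.

**Corollary 6.2.** *Let $S$ be any neutral rule that assigns to each tournament a nonempty subset of its top cycle. For every $\kappa<1/14$ and large $m$, identifying $S(G)$ with error at most $1/3$ requires more than $m^{1+\kappa}$ expected duels on some instance.*

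Table 1 collects the coverage bounds.

Table 1: Coverage of winner notions, for fixed $h$.

| Requirement | Budget | Upper bound | Example |
|---|---|---|---|
| certifiable | $o(m\ln m/\ln\ln m)$ | $2^{-m+o(m)}$ | $m2^{1-m}$ (CW) |
| certifiable | $m^{1+o(1)}$ | $\exp(-m^{1-o(1)})$ | $(1-\varepsilon)^m$ for any fixed $\varepsilon>0$ |
| identifiable | $m^{1+\kappa}$, $0<\kappa<1/14$ | $\exp(-m^{\Omega(1)})$ | $m2^{1-m}$ (CW) |

## 7 CONCLUSION

Every neutral notion of a single best arm that can be learned at nearly linear cost requires a very restrictive assumption. Among notions with linear-size certificates, the CW has the largest coverage up to a factor $2^{o(m)}$.

Two gaps remain. For arbitrary learners we prove a stretched exponential bound, and we do not reach the rate $\exp(-m^{1-o(1)})$ obtained for certificates. We also have no reason to believe that the threshold $1/14$ is optimal. Finally, the results concern identifying a specified winner or set. They do not rule out cheaply finding an arbitrary member of a large set, such as the top cycle.

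---

# Supplementary Material

Throughout, $m$ is sufficiently large. In estimates, $C$ denotes an absolute constant that may change between occurrences.

## A PROOF OF THEOREM 5.2

Put $k=m^\kappa$, so that $q\le km$. Every $\Gamma$-orbit of pairs has at least $m^2/20$ elements, and every orbit of arms has at least $m/3$. Hence a run on $G\sim\mu$ satisfies
$$\mathbb P(e\text{ is probed})\le\delta:=20k/m,\qquad \mathbb E\,d_v\le6k \tag{1}$$
for every pair $e$ and arm $v$. Set
$$t=\lceil m^{(1-14\kappa)/66}\rceil,\quad B=k^2t^4,\quad M=\lceil100B\rceil,\quad b=tM,\quad\alpha=\frac1{t^3b}.$$
Then $k^7t^{33}=O(\sqrt m)$ and $b=o(m)$. One probe increases each of $X$ and $|V|$ by at most $2$.

### A.1 SHARED ARMS

Call two transcripts *tangled* if they have prefixes with $X\le B$ and $|V|\ge b$.

**Lemma A.1.** *Two runs with independent internal randomness on the same $G\sim\mu$ are tangled with probability at most $(q+1)2^{-t}$.*

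*Proof.* Fix a length for the second run and execute it first, obtaining $\tau'$. Then let the first run proceed probe by probe. Let $P(j,x)$ be the probability that at some moment $|V|\ge j$ and $X\le x$. We claim that
$$P(j+M,x)\le\tfrac12P(j,x+48k)\qquad\text{if } j+M\le b\text{ and }x+48k+2\le2B. \tag{2}$$
Applying (2) $t$ times gives $P(b,B)\le2^{-t}$. A union bound over the length of $\tau'$ then proves the lemma.

Define the *load* of an arm $w$ by
$$\ell(w)=\sum_{z\in N(w)}d'_z+\sum_{z\in N'(w)}d_z.$$
Loads never decrease, and they sum to $2mX$. While $X\le x$, at most $24x$ arms therefore have load above $m/12$.

Let $Y$ count the arms $w$ that enter $V$ through a probe just before which
$$j\le|V|<j+M,\qquad X\le x,\qquad\ell(w)\le m/12.$$
On the event defining $P(j+M,x)$, we have $Y\ge M-1-24x\ge48B$.

Consider a state $(\tau,e,\tau')$ whose next probe $e=\{u,w\}$ contributes $w$ to $Y$. Thus $e$ occurs in $\tau'$ and $w\notin V$. Call an arm $w'$ in the block of $w$ *admissible* if:

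- $w'\notin V\cup\{u,w\}$;
- $w'\notin N'(z)$ for all $z\in N(w)$, and $w'\notin N(z)$ for all $z\in N'(w)$;
- $d_{w'}+d'_{w'}\le48k$.

Each condition excludes at most $m/12$ arms, so at least $m/12$ arms are admissible.

For admissible $w'$, let $\tau''$ be $\tau'$ with the names $w$ and $w'$ exchanged. By the first two conditions, no pair meeting $\{w,w'\}$ is shared with $\tau$, either before or after the exchange. Hence the shared pairs and their orientations are unchanged.

The probability of the original state is
$$\pi(\tau,e)\,\pi(\tau')\,\frac{\mu(\tau)\mu(\tau')}{\mu(\tau\cap\tau')},$$
where $\mu(\tau)$ is the probability of the orientations in $\tau$. By symmetry, $(\tau,e,\tau'')$ has the same probability. It has the same set $V$, and its value of $X$ is at most
$$x+(d_wd'_{w'}+d_{w'}d'_w)/m\le x+48k.$$

In $\tau''$, the arm $w'$ is a neighbor of $u$. A given state $(\tau,e,\tau'')$ therefore arises from at most $\sum_{z\in e}d''_z$ choices of an original state and $(w,w')$. This number is $m$ times the increase in $X$ caused by probing $e$ in the new state.

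Summing over all probes, $\mathbb EY$ is at most $12$ times the expected total increase of $X$ over probes made while $|V|\ge j$ and $X\le x+48k$. Consequently,
$$48B\,P(j+M,x)\le\mathbb EY\le12(x+48k+2)\,P(j,x+48k)\le24B\,P(j,x+48k).$$
This proves (2). ∎

### A.2 NOISY RUNS

All norms below are $L^2$ norms. Let $E_v$ average a function of $G$ over the orientations of all pairs containing $v$. Under $\mu$, the operators $E_v$ are commuting orthogonal projections. Put
$$L=\sum_v(I-E_v),\qquad T_s=e^{-sL}.$$
An *$s$-noisy copy* of $G$ is obtained by selecting each arm independently with probability $1-e^{-s}$ and redrawing from $\mu$ all pairs that meet a selected arm. Then $T_sF(G)$ is the mean of $F$ on such a copy.

Decompose $F=\sum_{S\subseteq[m]}F_S$, where
$$F_S=\prod_{v\in S}(I-E_v)\prod_{v\notin S}E_v\,F.$$
The function $F_S$ depends only on pairs inside $S$, and $E_vF_S=0$ for $v\in S$. Hence, if $S\not\subseteq S'$, then $F_S$ is orthogonal to every function of the pairs inside $S'$.

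Write $F_j=\sum_{|S|=j}F_S$, so that $\langle F,LF\rangle=\sum_jj\|F_j\|^2$. We say that $F$ has *degree at most $d$* if $F_j=0$ for $j>d$.

In the next two lemmas, $r(G)$ is the conditional probability of an arbitrary event $\mathcal A$ concerning one run, and $p=\mathbb E_\mu r$. The first lemma adapts the proof of Theorem 1.8 of Schramm and Steif [2010].

**Lemma A.2.** *If $F$ has degree at most $d$, then for every $s\ge0$,*
$$\big\|F\sqrt{T_sr}\big\|\le\big(\sqrt p+\sqrt{2\delta d^3}\big)\|F\|.$$

*Proof.* Run the strategy on an $s$-noisy copy of $G\sim\mu$. Let $\omega$ record all auxiliary randomness and the edges of $G$ that are actually read. Each edge is read with probability at most $\delta$. Given $\omega$, the unread edges retain their product law.

Take $G'\sim\mu$ independent of $\omega$. Let $F^\omega(G')$ be the value of $F$ after overwriting $G'$ with the edges read in $\omega$. Then $(\omega,F^\omega(G'))$ has the law of $(\omega,F(G))$.

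Fix $j$. Given $\omega$, write $F_j=U+R$, where $R$ collects those $F_S$ for which $S$ contains a pair that was read. Then $F_j^\omega=U+R^\omega$. By the orthogonality noted above, $U$ is orthogonal to both $R$ and $R^\omega$. Since $\mathbb E_\omega\|F_j^\omega\|^2=\|F_j\|^2$, it follows that
$$\mathbb E_\omega\|R^\omega\|^2=\mathbb E_\omega\|R\|^2\le\delta\tbinom j2\|F_j\|^2.$$

Now take norms jointly over $(\omega,G')$. We obtain $\|F_j^\omega-F_j\|\le\sqrt{2\delta}\,j\|F_j\|$. Summing over $j\le d$ and applying Cauchy–Schwarz gives $\|F^\omega-F\|\le\sqrt{2\delta d^3}\|F\|$. Finally,
$$\big\|F\sqrt{T_sr}\big\|=\|\mathbf 1_{\mathcal A}F^\omega\|\le\|\mathbf 1_{\mathcal A}F\|+\|F^\omega-F\|,$$
and $\|\mathbf 1_{\mathcal A}F\|=\sqrt p\,\|F\|$ by independence. ∎

**Lemma A.3.** *If $\max\{p,\,t^{-2}m^{-1/2}\}\le\theta\le1$, then*
$$\mu(T_\alpha r>1.02\,\theta)\le1000\,e^{-t^2/40}.$$

*Proof.* Put $n=t^2$, $g_s=T_sr$ and $\Phi(s)=\mathbb E g_s^{2n}$. The function $\Phi$ is nonincreasing and $\Phi(0)\le1$. By Markov's inequality, it suffices to show
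$$\Phi(\alpha)\le1000\,(1.007\,\theta)^{2n}. \tag{3}$$

We may assume $\Phi(\alpha)>\theta^{2n}$. By the mean value theorem, some $s\in[0,\alpha]$ satisfies
$$-\Phi'(s)/\Phi(s)\le2n\ln(1/\theta)/\alpha.$$

We use the Stroock–Varopoulos inequality. For $x,y\ge0$, Cauchy–Schwarz applied to $\int_y^xu^{n-1}du$ gives
$$(x-y)(x^{2n-1}-y^{2n-1})\ge\frac{2n-1}{n^2}(x^n-y^n)^2.$$
Apply this to the values of $g_s$ before and after redrawing the pairs at an arm $v$, take expectations, and sum over $v$. With $f=g_s^n$, we get
$$-\Phi'(s)=2n\langle Lg_s,g_s^{2n-1}\rangle\ge2\langle f,Lf\rangle.$$
Thus $\langle f,Lf\rangle\le n\alpha^{-1}\ln(1/\theta)\|f\|^2$.

Let $d=10^6n\alpha^{-1}\ln(e/\theta)$ and $F=\sum_{j\le d}f_j$. Then $\|f-F\|\le10^{-3}\|f\|$. Our parameters give
$$2\delta d^3\le Ck^7t^{30}(\ln m)^3/m=o(t^{-2}m^{-1/2}).$$
Lemma A.2 therefore yields $\|F\sqrt{g_s}\|\le1.001\sqrt\theta\,\|f\|$. For $J=\{g_s>1.007\,\theta\}$ we obtain
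$$\|\mathbf 1_Jf\|\le\Big(\frac{1.001}{\sqrt{1.007}}+10^{-3}\Big)\|f\|\le0.999\,\|f\|.$$
Hence $10^{-3}\Phi(s)\le\|\mathbf 1_{J^c}f\|^2\le(1.007\,\theta)^{2n}$, which implies (3). ∎

### A.3 REMOVING THE NOISE

We compare two experiments, each with $G\sim\mu$ and at most $2t$ runs. In the *plain* experiment all runs use $G$. In the *noisy* experiment they use $\alpha$-noisy copies of $G$, independent given $G$. Call a tuple of transcripts *separated* if every two of them satisfy $|V|<b$.

**Lemma A.4.** *For a fixed separated tuple, the probability that the runs begin with these transcripts is at most $e^4$ times larger in the plain experiment than in the noisy one.*

*Proof.* At most $2t^2b$ arms lie in shared pairs. With probability at least $\exp(-2t\alpha\cdot2t^2b)=e^{-4}$, no noisy copy selects any of them. Condition on any such selections. Each shared pair then has the same orientation in all copies, and distinct probed pairs are independent with their prior laws. The conditional probability of the tuple thus equals its plain probability. ∎

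*Proof of Theorem 5.2.* Write $\bar a=\mathbb E_\mu a$. We may assume $\bar a\le0.9$.

Call $G$ *regular* if two runs on $G$ are tangled with probability at most $2^{-t/2}$. By Lemma A.1 and Markov's inequality, the irregular tournaments have measure at most $(q+1)2^{-t/2}$.

**A stopping rule.** Fix $G$, and put $\gamma=t^{-3}$ and $\psi=\min\{1,X/B\}$. For a law $\nu$ on transcripts, define
$$c_\nu(\tau)=\mathbb E_{\tau'\sim\nu}\,\psi(\tau,\tau').$$
Along a run, this quantity starts at zero and is nondecreasing, with increments at most $2/B$.

Draw a run on $G$ and an independent uniform threshold in $[\gamma/2,\gamma]$. Keep the longest prefix at which $c_\nu$ is at most the threshold. The law of this prefix depends continuously on $\nu$, since the threshold has a continuous distribution. There are finitely many transcripts, so Brouwer's theorem gives a fixed point $\nu$.

For $\tau\sim\nu$, almost surely,
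$$c_\nu(\tau)\le\gamma,\qquad c_\nu(\tau)\ge\gamma/2-2/B\ge\gamma/4\ \text{ if $\tau$ is incomplete}. \tag{4}$$
In particular, $Z:=\mathbb E_{\nu\otimes\nu}\psi\le\gamma$, and so $(\nu\otimes\nu)(X>B)\le\gamma$.

Split the regular tournaments with $a(G)\ge\bar a+0.1$ into two sets. Let $\mathcal F_1$ contain those with $\nu(\text{incomplete})\le0.05$, and let $\mathcal F_2$ contain the rest. Although $\nu$ depends on $G$, we will apply Lemma A.4 only to events whose definitions do not involve $\nu$.

**The set $\mathcal F_1$.** For $G\in\mathcal F_1$, a stopped run is complete and lies in $\mathcal E$ with probability at least $\bar a+0.05$. Condition $t$ independent stopped runs on this event. Any two of them then have $X>B$ or are tangled with probability at most $400(\gamma+2^{-t/2})$. By a union bound, the tuple is separated with probability at least $1/2$.

Apply Lemma A.4 to all separated $t$-tuples of transcripts in $\mathcal E$. This gives
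$$\tfrac12\mu(\mathcal F_1)(\bar a+0.05)^t\le e^4\,\mathbb E(T_\alpha a)^t\le e^4\big((\bar a+0.03)^t+1000e^{-t^2/40}\big).$$
The last step uses Lemma A.3 with $\theta=\bar a+0.01$. Hence $\mu(\mathcal F_1)\le C\cdot0.98^t$.

**The set $\mathcal F_2$.** A *mark* is a triple $(v,d,d')$ consisting of an arm and integers $1\le d,d'<m$ with $dd'\le Bm$. A pair of runs *reaches* the mark if $v$ reaches degree $d$ in the first run and degree $d'$ in the second. In that case, cut each run at the first moment this happens.

Given $t$ pairs of runs, let $R$ count the choices of one reached mark per pair for which the $2t$ cut transcripts are separated. We first bound $R$ from below in the plain experiment.

Fix $G\in\mathcal F_2$. By (4), $Z\ge\gamma/80$. Under the weighted law $\psi\,d(\nu\otimes\nu)/Z$, each of the two transcripts has density $c_\nu/Z\le80$ relative to $\nu$. Draw $t$ independent pairs from this weighted law. With probability at least
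$$1-2t^2\cdot80^2(\gamma+2^{-t/2})-t2^{-t/2}/Z\ge\tfrac12,$$
no two transcripts are tangled, and any two from different pairs have $X\le B$.

On this event, shorten each pair probe by probe, if necessary, until its own value of $X$ is at most $B$. The resulting $2t$ transcripts are separated. A pair of original weight $\psi$ still has $X\ge B\psi/2$. It therefore reaches $\sum_vd_vd'_v=mX\ge Bm\psi/2$ marks. Removing the weighting, we obtain
$$\mathbb E_{\rm plain}R\ge\tfrac12\,\mu(\mathcal F_2)\,(Bm\gamma/160)^t=\tfrac12\,\mu(\mathcal F_2)\,(k^2mt/160)^t. \tag{5}$$

For the upper bound, let $\rho_{v,d}(G)$ be the probability that a noisy run reaches degree $d$ at $v$. For fixed marks the cuts occur at first hitting times, so distinct tuples of cut transcripts describe disjoint events. Lemma A.4 gives
$$\mathbb E_{\rm plain}R\le e^4\,\mathbb E_\mu S^t,\qquad S:=\sum_v\sum_{dd'\le Bm}\rho_{v,d}\,\rho_{v,d'}. \tag{6}$$

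Always $\sum_{v,d}\rho_{v,d}=2q\le2km$, and hence $S\le m^3$. For $d\le\sqrt{Bm}$, apply (1) and Lemma A.3 with $\theta=\min\{1,6k/d\}$. Outside a set of measure $1000m^2e^{-t^2/40}$, we get
$$\rho_{v,d}\le7k/d\qquad\text{for all $v$ and all }d\le\sqrt{Bm}.$$
Every mark has $\min\{d,d'\}\le\sqrt{Bm}$. Outside the exceptional set, therefore,
$$S\le2\cdot7k(1+\ln m)\cdot2km.$$
Combining this with (5) and (6) yields
$$\mu(\mathcal F_2)\le C\Big(\frac{C\ln m}{t}\Big)^t+Cm^{3t+2}e^{-t^2/40}\le e^{-t}.$$

The irregular tournaments, $\mathcal F_1$ and $\mathcal F_2$ together have measure at most $e^{-t/100}\le\exp(-m^c)$. ∎

## B PROOFS OF THEOREM 4.1 AND THE COROLLARIES

Truncate the learner after $20m^{1+\kappa}$ duels. On any instance where its expected budget is at most $m^{1+\kappa}$, this changes its decision with probability at most $1/20$.

A probing strategy can simulate the truncated learner by generating the duel noise itself. Pad it to a fixed number of probes and symmetrize it. The tasks below are invariant under the relabelings used, so the success probability remains above $0.61$. Theorem 5.2 applies after increasing $\kappa$ slightly, and the strict inequalities also let us increase $c$ slightly, to $c'$.

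*Proof of Theorem 4.1.* Use the uniform prior. Let $a_v(G)$ be the probability of returning $v$. By symmetry $\mathbb Ea_v\le1/m$, whereas $W(G)=v$ implies $a_v(G)>0.61$. Theorem 5.2 and a union bound over $v$ give $\operatorname{cov}(W)\le m\exp(-m^{c'})\le\exp(-m^c)$. ∎

*Proof of Corollary 6.1.* The acceptance probability exceeds $0.61$ on $\mathcal C$ and is below $0.39$ elsewhere. If its mean is at most $1/2$, Theorem 5.2 bounds $\mu(\mathcal C)$. Otherwise, apply the theorem to the rejection probability. ∎

*Proof of Corollary 6.2.* Split the arms into blocks $A_1,A_2$ of sizes $\lfloor m/2\rfloor,\lceil m/2\rceil$. Under $\mu_p$, orient pairs inside a block uniformly, and orient each remaining pair from $A_1$ to $A_2$ with probability $p$, all independently.

The class $\mathcal C=\{G:S(G)\subseteq A_1\}$ is $\Gamma$-invariant. The top cycle lies in $A_1$ when $p=1$ and in $A_2$ when $p=0$. By continuity, $\mu_p(\mathcal C)=1/2$ for some $p$. A learner for $S$ decides membership in $\mathcal C$, so Corollary 6.1 gives the claim. ∎

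## C PROOFS OF THEOREM 4.2 AND PROPOSITION 4.3

### C.1 MATCHING TWO CERTIFICATES

Let $C_1,C_2$ be partial tournaments on disjoint sets of $m$ vertices, each with at most $km$ edges. Degrees and adjacency ignore orientation. A *matching* pairs vertices of $C_1$ with vertices of $C_2$, and $u^*$ denotes the partner of $u$. The matching is *consistent* if there are no matched $u,w$ with $u\to w$ in $C_1$ and $w^*\to u^*$ in $C_2$.

Suppose $C_1,C_2$ are certificates for $v_1,v_2$. Then
$$\text{every consistent perfect matching satisfies }v_1^*=v_2. \tag{7}$$
Indeed, after identifying matched vertices, the two certificates have a common extension. By neutrality, both determine its winner.

The *load* of a vertex is the sum of $\deg(u^*)$ over its matched neighbors $u$. Assume $1\le k^2\le m/10^7$ and put
$$\Delta=\frac m{10^7k^2}.$$

**Lemma C.1.** *Suppose a consistent matching has at most $m/100$ pairs, and every unmatched vertex has degree at most $\Delta$ and load at most $m/100$. Then it extends to a consistent perfect matching.*

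*Proof.* Call a vertex *heavy* if its degree exceeds $100k$, and *light* otherwise. Each side has at most $m/50$ heavy vertices. Call an unmatched vertex *saturated* if its load exceeds $m/50$.

First match the unmatched heavy vertices $z$ of both sides, one at a time. Give $z$ a light unmatched partner that is adjacent neither to a saturated vertex nor to $u^*$ for any matched neighbor $u$ of $z$. This creates no common edge.

We check that such a partner exists. Matching $z$ adds at most $200k\deg(z)$ to the total load, so all these steps add at most $800k^2m$. There are thus at most $80000k^2$ saturated vertices, with at most $m/50$ neighbors in total.

An unmatched vertex gains load from a heavy partner only while it is unsaturated, and each such gain is at most $\Delta$. It gains at most $100k\Delta$ in total from light partners. Its load therefore stays below
$$m/50+\Delta+100k\Delta\le m/25.$$
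At most $m/20$ pairs are matched during this phase, counting the initial ones. The number of excluded partners is at most $m/50+m/20+m/50+m/25<m$, as required.

At least $0.95m$ vertices now remain on each side, all light. Match them so as to minimize the number of common edges meeting these vertices, and identify matched vertices. Write $N_i$ for neighborhoods in $C_i$.

Suppose one of these vertices, $w$, meets a common edge. Choose another of them, $w'$, outside
$$N_1(w)\ \cup\bigcup_{z\in N_1(w)}N_2(z)\ \cup\bigcup_{z\in N_2(w)}N_1(z).$$
This is possible because the set has at most $100k+2(m/25+(100k)^2)<m/2$ elements. Exchange the roles of $w$ and $w'$ in $C_2$. Afterward neither meets a common edge, and all other pairs are unchanged. This contradicts minimality. ∎

### C.2 PROOF OF THEOREM 4.2(b)

Fix $\varepsilon\in(0,1/6)$ and set
$$d=\lceil2k/\varepsilon\rceil,\qquad n_0=\lceil2\cdot10^7k^3\rceil+2d+1,\qquad n_1=2n_0(d+1)^2,\qquad\Lambda=4n_1.$$
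The assumption on $k$ gives $\Lambda^d=m^{o(1)}$.

Take a certificate for an arm $v$ with at most $km$ edges. Write $\chi(w,u)=1$ if it contains $w\to u$, $\chi(w,u)=-1$ if it contains $u\to w$, and $\chi(w,u)=0$ otherwise. The *pattern* of $w$ is the set of signed neighbors $(u,\chi(w,u))$ with $\chi(w,u)\neq0$.

**Classes and kernels.** Let $R$ initially be the set of vertices of degree at most $d$. It omits at most $\varepsilon m$ vertices.

While $|R|\ge\varepsilon m$, choose an inclusion-maximal signed set $S$ contained in the patterns of at least $|R|\Lambda^{-|S|}$ members of $R$. Remove from $R$ the *class* $Y$ of all members whose patterns contain $S$, and call $S$ its *kernel*.

Each kernel has size at most $d$, and each class has size at least $\varepsilon m\Lambda^{-d}$. There are thus $m^{o(1)}$ classes, covering all but $2\varepsilon m$ vertices. By maximality,
$$\text{a vertex not occurring in }S\text{ is adjacent to at most }2|Y|/\Lambda\text{ members of }Y. \tag{8}$$

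**Claim.** *Any two kernels, not necessarily distinct, have a signed element in common.*

Suppose the kernels of classes $Y_+,Y_-$ do not. Let $K$ be the set of vertices occurring in them. There is then a vector $y\in\{\pm1\}^K$ such that the kernel of $Y_s$ agrees with $sy$, for both signs $s$.

Let $H$ consist of $K$, the arm $v$, and all vertices of degree above $\Delta$. Then $|H|\le n_0$. We match two copies of the certificate, in violation of (7).

In each copy, initially declare $H$ *used*. To choose a *host of type $s$*, take an unused member of $Y_s$ with no used neighbor outside the kernel of $Y_s$. Then declare it and all its neighbors used. We will choose at most $n_0(d+1)$ hosts per copy, so at most $n_1$ vertices become used. By (8), at most $n_1+|Y_s|/2<|Y_s|$ candidates are excluded, so the choice is always possible.

First match every $z\in H$ of copy 2 to a host in copy 1, of type $y_z$ if $z\in K$. Match every $u\in H$ of copy 1 to a host in copy 2, of type $-y_u$ if $u\in K$. All other types are arbitrary. Call these the *first hosts*.

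Call their neighbors outside $K$ *petals*. Each petal $p$ lies outside $H$ and is adjacent to exactly one first host, say $z^*$. Match $p$ to a new host in the other copy. If $z\in K$, choose its type $s$ so that $sy_z=\chi(p,z^*)$.

We check consistency. Hosts within a copy are pairwise nonadjacent. A common edge must therefore be $\{u,z^*\}$ in copy 1 and $\{u^*,z\}$ in copy 2, where $u,z$ are not hosts. By construction, only two cases are possible.

- If $u,z\in K$, then
$$\chi(z^*,u)=y_zy_u,\qquad\chi(z,u^*)=-(-y_u)y_z=y_zy_u.$$
- Otherwise, one of $u,z$ lies in $K$ and the other is a petal of its host. The orientations agree by the choice of the petal's partner.

An unmatched vertex is adjacent to no first host and to at most one later host, whose partner has degree at most $\Delta$. Its other matched neighbors have partners of degree at most $d$. Its load is thus at most $\Delta+n_1d\le m/100$, and its degree is at most $\Delta$.

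Lemma C.1 completes the matching. The arm $v$ is matched to a host, which differs from $v$. This contradicts (7) and proves the claim.

**Counting.** Every tournament with a winner therefore admits a list of $m^{o(1)}$ kernels, each of size at most $d$, with two properties. Any two kernels share a signed element, and all but $2\varepsilon m$ arms agree with some kernel.

There are at most $2^{m^{o(1)}}$ such lists. Fix one, and let $K'$ be the set of $m^{o(1)}$ vertices occurring in it. A sign vector on $K'$ and its negative cannot both contain kernels, since those kernels would share a signed element. In a uniform tournament, the arms outside $K'$ thus agree with some kernel independently, each with probability at most $1/2$.

Writing $H_2$ for binary entropy, we conclude that
$$\operatorname{cov}(W)\le2^{m^{o(1)}}\,\mathbb P\big(\operatorname{Bin}(m,\tfrac12)\ge(1-3\varepsilon)m\big)\le2^{-(1-H_2(3\varepsilon))m+o(m)}.$$
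Since $\varepsilon$ is arbitrary, (b) follows. ∎

### C.3 PROOF OF THEOREM 4.2(a)

Put $n_0=\lceil2\cdot10^7k^3\rceil+1$ and $r=\lceil C_*k^8\rceil$, where $C_*$ is a sufficiently large absolute constant. Suppose, for a contradiction, that $\operatorname{cov}(W)=e^{-D}$ with $D\le m/(200r)$.

Draw a uniform tournament with a winner, and choose a certificate in it with at most $km$ edges. Give the winner label $1$. Give labels $2,\dots,r$ to the other vertices of largest certificate degree, in decreasing order of degree. Label the rest uniformly at random.

Let $G$ be the relabeled tournament and $A=[r]$. Vertex $i\in\{2,\dots,r\}$ has degree at most $\beta_i:=2km/(i-1)$, and $\beta_i\le\Delta$ for $i>n_0$. Vertices outside $A$ have degree at most $2km/r\le\Delta$. Call $r+1,\dots,2r$ the *hosts*, and call the first $n_0$ of them the *first hosts*.

**A nearly uniform block.** The law of $G$ has density at most $m^re^D$ relative to the uniform law. It is invariant under permutations of the vertices outside $A$.

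Let $Z\in\{\pm1\}^{r\times r}$ record the orientations in $G$ from $A$ to the hosts. There are at least $m/(2r)$ disjoint blocks with the same law as $Z$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint marginals. Hence
$$\operatorname{KL}(Z\,\|\,\mathrm{uniform})\le\frac{2r(D+r\ln m)}m\le\frac1{50}.$$
By Pinsker's inequality, $Z$ is within total variation distance $0.1$ of uniform.

**A typical certificate.** With probability at least $0.8$, all of the following hold:

1. No two hosts are adjacent in the certificate.
2. The first hosts have total degree at most $200kn_0$, and all hosts have total degree at most $200kr$.
3. No vertex outside $A$ is adjacent to two first hosts.
4. For every $z\notin A$, the sum of $\beta_i$ over $n_0<i\le r$ with $z$ adjacent to $r+i$ is at most $m/200$.
5. Every vertex has in-degree and out-degree at least $m/4$ in $G$.

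To verify this, note that the hosts form a uniform ordered sample from the vertices outside $A$. Condition 1 fails with probability $O(r^2k/m)=o(1)$. Each host has expected degree at most $4k$, so condition 2 fails with probability at most $1/25$.

For any two specified hosts, the expected number of common neighbors outside $A$ is at most
$$\sum_{z\notin A}\big(2\deg(z)/m\big)^2\le16k^2/r. \tag{9}$$
Thus condition 3 fails with probability $O(n_0^2k^2/r)=O(1/C_*)$.

If condition 4 fails at $z$, the sum of $\beta_i\beta_j$ over ordered pairs of distinct contributing indices is at least $(m/200)(m/200-\Delta)$. By (9) and Markov's inequality, this has probability $O(k^4(\ln r)^2/r)$, which is small for large $C_*$.

Finally, Hoeffding's inequality bounds the failure probability of condition 5 by $2me^{D-m/10}=o(1)$.

**The matching.** The matrices $Z$ that occur together with conditions 1–5 have uniform measure at least $0.7$. Some $Z$ and its negative transpose both belong to this set. Take corresponding certificates $C_1,C_2$ with their tournaments.

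For each $i\in A$, match vertex $i$ of either certificate with vertex $r+i$ of the other. This matching is consistent, by condition 1 and the relation between the two blocks. It does not match the two winners.

Call the neighbors of the first hosts outside $A$ *petals*. By condition 2, there are at most $200kn_0$ on each side. Their total degree is at most $400k^2n_0m/r\le m/1000$. We match the petals one at a time to non-petals of degree at most $100k$.

Throughout this process, the load of a vertex outside $A$, ignoring contributions through first hosts, is at most
$$\frac m{200}+200kr+\frac m{1000}+200kn_0\cdot100k\le\frac m{100}. \tag{10}$$
The four terms come from its neighbors among the other hosts, in $A$, among the partners of petals, and among the petals, respectively.

A petal $p$ is adjacent to exactly one first host, say $r+i$. By condition 5, at least $m/4$ vertices of the other tournament are oriented toward $i$ in the same way as $p$ is toward $r+i$. Discard the following candidates:

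- the $o(m)$ matched vertices and petals;
- the at most $m/50$ vertices of degree above $100k$;
- the neighbors of $u^*$ for every matched neighbor $u\ne r+i$ of $p$, of which there are at most $m/100$ by (10).

A candidate remains, and matching it to $p$ preserves consistency.

Once all petals are matched, no unmatched vertex is adjacent to a first host. By (10), Lemma C.1 applies, contradicting (7). Hence $D>m/(200r)$, which proves (a). ∎

### C.4 PROOF OF PROPOSITION 4.3

Call a set $K$ of $s$ arms *dominating* if no arm outside $K$ beats all of $K$. Let $n=s+\lceil2^{s+1}(s\ln m+1)\rceil$. Define $W(G)=v$ if there are a dominating set $K\ni v$ and a set $R$ of $n$ arms such that:

- $v$ beats the other members of $K$;
- for every $s$-set $K'\ne K$, some member of $R\setminus K'$ beats all of $K'$.

Otherwise put $W(G)=\bot$. The second condition makes $K$ the only dominating $s$-set, so $W$ is well defined and neutral. The edges meeting $K\cup R$ form a certificate of size at most $(s+n)m=O(m\ln m)$.

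Fix disjoint sets $K,R$ and an arm $v\in K$. With probability $2^{1-s}(1-2^{-s})^{m-s}$, the set $K$ is dominating and $v$ beats the rest of $K$. Condition on this event.

Let $K'\ne K$ be an $s$-set, and put $j=|K\cap K'|<s$. The members of $R\setminus K'$ beat all of $K'$ independently, each with probability
$$\frac{2^{s-j}-1}{2^s-1}\,2^{-(s-j)}\ge2^{-s-1}.$$
The second condition thus fails with probability at most $m^s\exp(-(n-s)2^{-s-1})<1/2$. Therefore $\operatorname{cov}(W)\ge2^{-s}(1-2^{-s})^m$. ∎
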